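\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Constructive Functional Extremum Values on Totally Bounded Domains:\\ A Linear Extension Criterion}
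\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osinenko's functional extremum value theorem constructs approximate minimizers of uniformly continuous functionals over $L$-Lipschitz maps from a rational block into a ball, both with Euclidean norms.
We prove the theorem, in Bishop-style mathematics, for every totally bounded subset of a real inner product space, every norm on the finite-dimensional value space, and every convex body of admissible values.
Kirszbraun's extension theorem is false in this generality.
For finite-dimensional normed spaces $E$ and $F$, we also determine when the theorem holds for $F$-valued maps on all totally bounded subsets of $E$.
It holds if linear maps from subspaces of $E$ into $F$ extend to $E$ with arbitrarily small increase in norm.
Given an obstruction to such extensions, it implies the weak limited principle of omniscience, and, if the norms are computable, a single computable instance has a noncomputable optimal value.
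For H\"older exponents below one, every totally bounded metric domain is allowed.
The main tool is an explicit multiscale correction of approximately Lipschitz data.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Constructive Extremum Values}

In Bishop's analysis \cite{BB}, a uniformly continuous function on a totally bounded space has an infimum and approximate minimizers, both obtained from finite nets.
When one optimizes over feedback laws, the points of the space are themselves functions, and the difficulty lies in producing the nets.
The Arzel\`a--Ascoli argument lists finitely many tables of approximate values.
It does not tell which tables are close to an admissible function.
That information is essential, because an approximate minimizer has to satisfy the constraints exactly.

\subsection{Motivation and Goal}

Osinenko \cite[Corollary~5.1 and Theorem~5.2]{Osi26} solves this problem for $L$-Lipschitz maps from a full rational block in $\R^n$ into a ball in $\R^m$, with Euclidean norms on both sides.
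His proof mollifies a map and interpolates it on a triangulation.
State constraints, however, may be nonconvex, thin, or fractal, and inputs are often measured in other norms.
A map on such a domain need not extend to a surrounding block with nearly the same Lipschitz constant (Example~\ref{ex:kirszbraun}).

The goal of this work is to remove every geometric assumption on the domain and to identify the norms for which that is possible.
Let $F$ be a finite-dimensional normed space.
The values are constrained to a convex body in $F$, and the functional is uniformly continuous in the supremum metric.
The results are as follows.
\begin{enumerate}
\item The extremum value theorem holds on every totally bounded subset of a real inner product space, of any dimension, for every norm on $F$ (Theorem~\ref{thm:evt}(a)).
\item For a finite-dimensional normed space $E$, it holds on every totally bounded subset of $E$ if each linear map of norm less than one from a subspace of $E$ into $F$ has a linear extension of norm at most one (Theorem~\ref{thm:evt}(b)).
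\item This condition is necessary in the sense of Theorem~\ref{thm:negative} and Corollary~\ref{cor:criterion}.
It fails, for example, for the maximum norm on $\R^3$ and the Euclidean norm on $\R^2$.
\item For H\"older maps of exponent $\alpha\in(0,1)$, the theorem holds on every totally bounded metric space (Theorem~\ref{thm:evt}(c)).
\end{enumerate}

The first two results rest on Theorem~\ref{thm:correction}.
Under their hypotheses, finite data with $\nrm{y_i-y_j}\le\nrm{x_i-x_j}+\delta$ are reproduced, up to an error $R\delta$, by a map which is $(1+\eps)$-Lipschitz on the $\delta$-neighborhood of the points $x_i$.
The number $R$ does not depend on $\delta$ or on the data.
For inner product spaces it does not depend on the dimension of the domain either.

\subsection{Related Work}

For scalar values, total boundedness of Lipschitz balls on compact metric spaces is part of basic constructive analysis \cite[Chapter~4]{BB} and follows from McShane's formula \cite{McS}.
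Applying that formula to each coordinate preserves the Lipschitz constant for the maximum norm on the values, but in general loses a fixed factor.

When both norms are Euclidean, Kirszbraun's theorem \cite{Kir} extends finite data without loss.
A constructive piecewise affine version is discussed in \cite{Osi16}, and an explicit formula is given in \cite{ALM}.
The recent density theorems for vector-valued $1$-Lipschitz networks on compact sets \cite{Gou,MFS} also interpolate finite data in Euclidean norms.
The case of two Euclidean norms in result~1 can be obtained from such extensions.
The contribution here concerns pairs of norms for which no Kirszbraun theorem holds.

Smoothing with Lipschitz norm close to one appears in the theory of Lipschitz-free spaces.
Perneck\'a and Smith \cite{PS} treat finite-dimensional domains satisfying a geometric condition, and Smith and Talimdjioski \cite{ST} treat submanifolds of Euclidean space.
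Theorem~\ref{thm:correction} assumes no regularity of the set, at the price of a constant which depends on $F$.

Several ingredients are borrowed.
Lemma~\ref{lem:smooth} is a case of the Lasry--Lions regularization \cite{LL}.
The recursion in Proposition~\ref{prop:scales} is Blackwell's approachability strategy \cite{Bla}, run at every point with one round for each length scale.
The expectation that linear extensions should suffice comes from differentiability along the tangent spaces of a measure, as in Alberti and Marchese \cite{AM}; none of their results is used.
Separation of scales for H\"older functions is familiar from Kalton's work \cite{Kal}.
The negative result combines linearization by averaging, in the spirit of Lindenstrauss \cite{Lin}, with Specker's construction \cite{Spe}.

\subsection{Structure of Work}

\begin{itemize}
\item Section~\ref{sec:basic} fixes the function spaces and the linear extension property.
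\item Section~\ref{sec:correction} corrects approximately Lipschitz data.
\item Section~\ref{sec:optimal} constructs finite nets and approximate minimizers.
\item Section~\ref{sec:obstruction} shows that the linear extension property is necessary.
\end{itemize}

\section{Basic Notions}\label{sec:basic}

\begin{remark}
This section collects the definitions and one elementary approximation.
The reasoning follows the conventions of \cite{BB}, except in statements marked as classical.
Real numbers are compared through the rule that $s<t$ implies $r>s$ or $r<t$.
Totally bounded sets are inhabited, and finite-dimensional subspaces come with bases.
\end{remark}

\begin{notation}
The value space $F$ is $\R^m$, $m\ge1$, with a norm $\nrm{\cdot}$.
A finite-dimensional state space $E$ is $\R^n$ with a norm denoted by the same symbol.
Single bars denote the Euclidean norm of a vector and the Frobenius norm of a matrix.
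After rescaling coordinates, fix a rational $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\nrm{v}\le|v|\le\kappa\nrm{v}
\end{equation}
on $F$, and on $E$ when $E$ is finite-dimensional.
Put $a:=m\kappa$.
A \emph{contraction} is a linear map of norm at most one with respect to the norms $\nrm{\cdot}$.
\end{notation}

\begin{definition}[Function space]
A \emph{convex body} is a totally bounded convex set $U\subset F$ containing a ball of positive radius.
For a totally bounded metric space $X$ and a real $L>0$, let $\F(X,L,U)$ be the space of $L$-Lipschitz maps $X\to U$, with the metric
\[
d_\infty(f,g):=\sup_{x\in X}\nrm{f(x)-g(x)}.
\]
An \emph{$\eps$-minimizer} of a functional $J$ on this space is a member $f_\eps$ with $J[f_\eps]\le J[f]+\eps$ for all members $f$.
\end{definition}

\begin{definition}[Linear extension property]
Let $E$ be finite-dimensional.
The pair $(E,F)$ has the \emph{linear extension property} if every linear map of norm less than one from a finite-dimensional subspace of $E$ into $F$ extends to a contraction $E\to F$.
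\end{definition}

\begin{example}\label{ex:lep}
If $E$ is Euclidean, orthogonal projection gives the property for every $F$.
The constructive Hahn--Banach theorem, which allows an arbitrarily small increase in norm, gives it for every $E$ when $F$ has the maximum norm.
The same theorem gives projections onto lines with norm arbitrarily close to one.
Hence the property holds for all pairs with $\dim E\le2$.
\end{example}

\begin{example}[Failure of nonlinear extension]\label{ex:kirszbraun}
Let $F$ be the plane $\{y\in\R^3:y_1+y_2+y_3=0\}$ with the maximum norm, and write $\mathbf 1=(1,1,1)$.
The three points $e_i-\mathbf 1/3$ have mutual distance one.
They are therefore the values of a $1$-Lipschitz map on the vertices of a Euclidean equilateral triangle of side one.
Every $y\in F$ has $\min_i y_i\le0$, so its largest distance to these points is at least $2/3$.
The center of the triangle is at distance $1/\sqrt3$ from the vertices.
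Thus every extension to the center has Lipschitz constant at least $2/\sqrt3$, although the linear extension property holds.
\end{example}

\begin{definition}[Consistent data]
Let $(Z,\rho)$ be a metric space and let $\delta>0$.
An inhabited finite list of pairs $(x_i,y_i)\in Z\times F$ is \emph{$\delta$-consistent} if
\[
\nrm{y_i-y_j}\le\rho(x_i,x_j)+\delta\qquad\text{for all }i,j.
\]
Its \emph{$\delta$-neighborhood} is the set of $x\in Z$ with $\rho(x,x_i)\le\delta$ for some $i$.
\end{definition}

\begin{definition}[Correction property]
The pair $(Z,F)$ has the \emph{correction property} if, for every rational $\eps\in(0,1)$, there is $R>0$ such that the following holds.
For every $\delta>0$ and every $\delta$-consistent list, there is a $(1+\eps)$-Lipschitz map $g$ from its $\delta$-neighborhood into $F$ with $\nrm{g(x_i)-y_i}\le R\delta$ for all $i$.
\end{definition}

\begin{lemma}[Coordinatewise approximation]\label{lem:mcshane}
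For every $\delta$-consistent list there is $f_0:Z\to F$ with
\[
|f_0(x)-f_0(x')|\le a\rho(x,x'),\qquad |f_0(x_i)-y_i|\le a\delta.
\]
\end{lemma}

\begin{proof}
Define the $l$th coordinate by $f_0^{(l)}(x):=\min_j\bigl(y_j^{(l)}+\kappa\rho(x,x_j)\bigr)$.
It is $\kappa$-Lipschitz.
Consistency and \eqref{eq:kappa} give $y_i^{(l)}-\kappa\delta\le f_0^{(l)}(x_i)\le y_i^{(l)}$.
Sum over the $m$ coordinates.
\end{proof}

\section{Correction of Lipschitz Data}\label{sec:correction}

\begin{remark}
This section reduces the factor $a$ in Lemma~\ref{lem:mcshane} to $1+\eps$ near the data.
The data are viewed as a subset of $E\times F$.
A direction which violates the Lipschitz inequality leads away from this subset, and the distance to the subset then supplies a small function with a definite derivative in that direction.
A subspace containing no such direction is the graph of a contraction, to which the linear extension property applies.
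These two alternatives are used at many scales, and the resulting corrections are averaged.
\end{remark}

\begin{notation}
In Sections~\ref{sub:smooth}--\ref{sub:scales}, $E$ is finite-dimensional, $(E,F)$ has the linear extension property, and $\Gamma$ is a $1$-consistent list in $H:=E\times F$.
Put
\[
d(p):=\min_{q\in\Gamma}|p-q|,\qquad
\Omega:=\{p\in H:d(p)\le1\},\qquad
\beta(x,y):=\max\{0,\nrm{y}-\nrm{x}\}.
\]
The function $\beta$ is positively homogeneous and $2$-Lipschitz for $|\cdot|$.
Since it is at most one on differences of points of $\Gamma$,
\begin{equation}\label{eq:cone}
\beta(p'-p)\le1+2d(p)+2d(p')\qquad(p,p'\in H).
\end{equation}
Let $\mathcal M$ be the space of $m\times(n+m)$ matrices, with the Frobenius inner product, and put
\[
Y:=[\,0\ \ I\,],\qquad
\K:=\{[\,S\ \ 0\,]:S:E\to F\text{ is a contraction}\}.
\]
Thus $Y(x,y)=y$.
The set $\K$ is compact and convex, and its members have Frobenius norm at most $\sqrt m\,\kappa$.
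The nearest-point projection onto each multiple $k\K$ exists constructively, and $M\mapsto M-\proj_{k\K}M$ is $1$-Lipschitz.
\end{notation}

\subsection{Smoothing}\label{sub:smooth}

\begin{lemma}[Smoothed squared distance]\label{lem:smooth}
There is a continuously differentiable $e:H\to\R$ such that
\[
d^2\le e\le2d^2,\qquad
|\nabla e(p)-\nabla e(q)|\le4|p-q|,\qquad
|\nabla e(p)|\le4d(p).
\]
\end{lemma}

\begin{proof}
Let $h_p(z):=d(z)^2-2|z-p|^2$.
The function $h_p(z)+|z|^2$ is a minimum of finitely many affine functions.
Hence $h_p$ has a supremum, maximizing sequences are Cauchy by strong concavity, and the maximizer $z(p)$ satisfies
\begin{equation}\label{eq:concave}
h_p(z)\le h_p(z(p))-|z-z(p)|^2\qquad(z\in H).
\end{equation}
Set $e(p):=h_p(z(p))$.
Testing $z=p$ gives $e\ge d^2$.
The inequality $d(z)^2\le2d(p)^2+2|z-p|^2$ gives $e\le2d^2$.

Apply \eqref{eq:concave} at $p$ with $z=z(q)$, and at $q$ with $z=z(p)$.
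Adding the results yields
\[
|z(q)-z(p)|^2\le2\scal{z(q)-z(p),q-p}.
\]
Equivalently, $p\mapsto z(p)-p$ is $1$-Lipschitz.
Moreover,
\[
e(q)\ge h_q(z(p))=e(p)+4\scal{z(p)-p,q-p}-2|q-p|^2.
\]
Together with the same inequality for $p$ and $q$ interchanged, this gives $\nabla e(p)=4(z(p)-p)$.
Finally, $z(q)=q$ for $q\in\Gamma$, so $\nabla e$ vanishes on $\Gamma$ and the last estimate follows.
\end{proof}

\subsection{Correction at One Scale}

\begin{notation}[Parameters]\label{not:parameters}
Fix a rational $\theta\in(0,1)$ and put
\[
\sigma:=\frac{\theta}{7m\kappa},\qquad
\eta:=\frac{\sigma^2}{\kappa},\qquad
\lambda:=\frac{256m}{\eta^2}.
\]
Let $\Xi$ be a finite $\eta/4$-net of the Euclidean unit sphere in $\R^m$, and put
\[
C:=8\lambda\,\#\Xi,\qquad T:=3C^2/\theta,\qquad N:=\lceil(C/\theta)^2\rceil.
\]
These parameters depend only on $\theta,m,\kappa$.
They satisfy $C\ge10m\kappa$ and $T\ge\max\{24/\eta,10/\theta\}$.
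\end{notation}

\begin{lemma}[Trace estimate]\label{lem:trace}
Let $\tau\in\mathcal M$ with $|\tau|\le1$.
Suppose that $\beta(\tau^\top\xi)\le\eta$ whenever $|\xi|=1$.
Then there is $P\in\K$ with $\scal{\tau,Y-P}\le\theta$.
\end{lemma}

\begin{proof}
Write $\tau^\top\xi=(A\xi,B\xi)$.
The hypothesis says that $\nrm{B\xi}\le\nrm{A\xi}+\eta|\xi|$ for all $\xi$.
Choose a rational matrix $A'$ with $|A-A'|\le\sigma$.
Diagonalize $A'^\top A'$ over the real algebraic numbers, whose order is decidable.
Let $V$ be spanned by the eigenvectors with eigenvalues at least $4\sigma^2$.
Then
\[
|A\xi|\ge\sigma|\xi|\quad(\xi\in V),\qquad
|A\xi|\le3\sigma|\xi|\quad(\xi\in V^\perp).
\]
On $V$ we have $\eta|\xi|\le\sigma\nrm{A\xi}$ by \eqref{eq:kappa}.
Therefore
\[
S(A\xi):=(1-\sigma)B\xi\qquad(\xi\in V)
\]
defines a linear map of norm at most $1-\sigma^2$ on $A(V)$.
Extend it to a contraction $S:E\to F$, and let $P:=[\,S\ \ 0\,]$.

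For a unit vector $\xi\in V$, one has $|(B-SA)\xi|=\sigma|B\xi|\le\sigma$.
For a unit vector $\xi\in V^\perp$,
\[
|(B-SA)\xi|\le\kappa\bigl(\nrm{B\xi}+\nrm{A\xi}\bigr)\le\kappa(6\sigma+\eta)\le7\kappa\sigma.
\]
Using orthonormal bases of $V$ and $V^\perp$, we obtain
$\scal{\tau,Y-P}=\tr(B-SA)\le7m\kappa\sigma=\theta$.
\end{proof}

\begin{definition}[Corrector]
For $t\ge T$, $p\in H$, and $\tau\in\mathcal M$, define
\begin{align*}
\Phi_t(p,\tau)&:=\frac\lambda t\sum_{\xi\in\Xi}\xi\int_0^1e(p+st\,\tau^\top\xi)\,ds\ \in F,\\
\Lambda_t(p,\tau)&:=\frac\lambda t\sum_{\xi\in\Xi}\xi\int_0^1\nabla e(p+st\,\tau^\top\xi)^\top ds\ \in\mathcal M.
\end{align*}
Thus $\Lambda_t$ is the derivative of $\Phi_t$ with respect to $p$.
\end{definition}

\begin{lemma}[Corrector estimates]\label{lem:corrector}
Let $t\ge T$, $p,q\in\Omega$, and $|\tau|,|\tau'|\le1$.
Then
\begin{gather}
|\Phi_t(p,\tau)|\le Ct,\qquad |\Lambda_t(p,\tau)|\le C,\label{eq:size}\\
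|\Phi_t(p,\tau)-\Phi_t(p,\tau')|\le Ct|\tau-\tau'|,\label{eq:tau}\\
|\Lambda_t(p,\tau)-\Lambda_t(q,\tau')|\le C\bigl(|p-q|/t+|\tau-\tau'|\bigr),\label{eq:lip}\\
|\Phi_t(q,\tau)-\Phi_t(p,\tau)-\Lambda_t(p,\tau)(q-p)|\le C|q-p|^2/t.\label{eq:taylor}
\end{gather}
Moreover, there is $P\in\K$ such that
\begin{equation}\label{eq:drift}
\scal{\tau,Y-\Lambda_t(p,\tau)-P}\le2\theta.
\end{equation}
\end{lemma}

\begin{proof}
At each point $p+st\,\tau^\top\xi$ we have $d\le1+t\le2t$.
Hence $e\le8t^2$ and $|\nabla e|\le8t$ there.
This gives \eqref{eq:size}.
It also gives \eqref{eq:tau}, because the unit ball of $\mathcal M$ is convex.
The estimates \eqref{eq:lip} and \eqref{eq:taylor} follow from the global Lipschitz bound on $\nabla e$.

The fundamental theorem of calculus and $e(p)\le2$ give
\begin{equation}\label{eq:identity}
\scal{\tau,\Lambda_t(p,\tau)}
=\frac\lambda{t^2}\sum_{\xi\in\Xi}\bigl(e(p+t\tau^\top\xi)-e(p)\bigr)
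\ge\frac\lambda{t^2}\sum_{\xi\in\Xi}d(p+t\tau^\top\xi)^2-\theta.
\end{equation}
Finitely many comparisons show that either $\beta(\tau^\top\xi)<\eta/2$ for all $\xi\in\Xi$, or $\beta(\tau^\top\xi)>\eta/4$ for some $\xi\in\Xi$.

In the first case $\beta(\tau^\top\xi)\le\eta$ on the whole unit sphere.
Take $P$ from Lemma~\ref{lem:trace}.
The right side of \eqref{eq:identity} is at least $-\theta$, which proves \eqref{eq:drift}.

In the second case, \eqref{eq:cone} gives $t\eta/4\le3+2d(p+t\tau^\top\xi)$ for that $\xi$.
Since $t\ge24/\eta$, it follows that $d(p+t\tau^\top\xi)\ge t\eta/16$.
The right side of \eqref{eq:identity} is then at least $m-\theta$.
As $\scal{\tau,Y}\le\sqrt m$, the choice $P=0$ proves \eqref{eq:drift}.
\end{proof}

\subsection{Averaging over Scales}\label{sub:scales}

\begin{proposition}[Multiscale correction]\label{prop:scales}
There is $G:\Omega\to F$ such that, for all $p=(x,y)$ and $q=(x',y')$ in $\Omega$,
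\[
|G(p)-y|\le CT^N,\qquad
\nrm{G(q)-G(p)}\le\nrm{x'-x}+8\theta|q-p|.
\]
\end{proposition}

\begin{proof}
Let $t_k:=T^{N+1-k}$.
Starting from $M_0=W_0=0$, define functions on $\Omega$, for $k=1,\ldots,N$, by
\begin{align*}
\tau_k(p)&:=W_{k-1}(p)/\max\{1,|W_{k-1}(p)|\},\\
\phi_k(p)&:=\Phi_{t_k}(p,\tau_k(p)),\qquad D_k(p):=\Lambda_{t_k}(p,\tau_k(p)),\\
M_k(p)&:=M_{k-1}(p)+Y-D_k(p),\\
W_k(p)&:=M_k(p)-\proj_{k\K}M_k(p).
\end{align*}
Set
\[
G(p):=Yp-\frac1N\sum_{k=1}^N\phi_k(p).
\]
The first assertion follows from \eqref{eq:size}.

\emph{Step 1: the fields $\tau_k$ vary slowly.}
We claim that, in Euclidean and Frobenius norms,
\begin{equation}\label{eq:slow}
\Lip(M_{k-1})\le\frac\theta{Ct_k},\qquad \Lip(\tau_k)\le\frac\theta{Ct_k}.
\end{equation}
The second bound follows from the first, since $\tau_k$ is obtained from $M_{k-1}$ by two $1$-Lipschitz maps.
The first is clear for $k=1$.
If both hold for $k$, then \eqref{eq:lip} gives
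\[
\Lip(M_k)\le\frac{\theta/C+C+\theta}{t_k}\le\frac{3C}{t_k}=\frac\theta{Ct_{k+1}}.
\]

\emph{Step 2: every partial sum $M_k$ is close to $k\K$.}
Fix $p\in\Omega$, and put $w:=5\theta N\ge1$.
We claim that
\begin{equation}\label{eq:blackwell}
|W_k(p)|\le w\qquad(0\le k\le N).
\end{equation}
Suppose that this holds for all indices below $k$.
For $1\le l\le k$, choose $P_l\in\K$ by \eqref{eq:drift}, applied to $t_l$ and $\tau_l(p)$.
Let $Z_l:=Y-D_l(p)-P_l$.
Omitting the argument $p$, we have
\[
|Z_l|\le2C,\qquad
\scal{W_{l-1},Z_l}\le2\theta\max\{1,|W_{l-1}|\}\le2\theta w.
\]
By convexity, $\proj_{(l-1)\K}M_{l-1}+P_l$ belongs to $l\K$.
Therefore
\[
|W_l|^2\le|W_{l-1}+Z_l|^2\le|W_{l-1}|^2+4\theta w+4C^2.
\]
Summing and using $C^2\le\theta^2N$ gives $|W_k|^2\le24\theta^2N^2\le w^2$.
The matrices $P_l$ enter only this estimate, so they need not depend continuously on $p$.

\emph{Step 3: increments.}
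Let $p,q\in\Omega$ and $r:=|q-p|$.
By \eqref{eq:tau}, \eqref{eq:taylor}, and \eqref{eq:slow},
\begin{equation}\label{eq:coarse}
|\phi_k(q)-\phi_k(p)-D_k(p)(q-p)|\le Cr^2/t_k+\theta r.
\end{equation}
By \eqref{eq:size},
\begin{equation}\label{eq:fine}
|\phi_k(q)-\phi_k(p)|\le2Ct_k.
\end{equation}
For $k=1,\ldots,N$, obtain one of the inequalities $r<t_k$ and $r>t_k/2$, and stop when the second is first returned.
This produces $j\in\{0,\ldots,N\}$ with $r<t_k$ for $k\le j$ and $t_k<2r$ for $j<k\le N$.
Since $T\ge2$,
\[
\sum_{k=1}^j\frac r{t_k}\le2,\qquad \sum_{k=j+1}^Nt_k\le4r.
\]
Use \eqref{eq:coarse} for $k\le j$ and \eqref{eq:fine} for $k>j$.
We obtain
\[
N\bigl(G(q)-G(p)\bigr)=M_j(p)(q-p)+(N-j)(y'-y)+v,
\qquad |v|\le(10C+N\theta)r\le2N\theta r.
\]
By \eqref{eq:blackwell} and the definition of $\K$,
\[
\nrm{M_j(p)(q-p)}\le j\nrm{x'-x}+5N\theta r.
\]
If $j<N$, then $2r>t_N=T\ge10/\theta$, and \eqref{eq:cone} gives
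\[
\nrm{y'-y}\le\nrm{x'-x}+5\le\nrm{x'-x}+\theta r.
\]
If $j=N$, the term containing $y'-y$ is absent.
Adding the estimates and dividing by $N$ completes the proof.
\end{proof}

\subsection{Correction Theorems}

\begin{theorem}[Correction of Lipschitz data]\label{thm:correction}
Let $F$ be a finite-dimensional normed space.
Let $E$ be either a real inner product space, or a finite-dimensional normed space such that $(E,F)$ has the linear extension property.
Then $(E,F)$ has the correction property, with $R$ depending only on $\eps,m,\kappa$.
In the inner product case, $\kappa$ refers to $F$ alone.
\end{theorem}

\begin{proof}
First let $E$ be finite-dimensional.
Multiplying all $x_i$ and $y_i$ by a common factor, we may assume $\delta=1/(3a)$.
The data then form a $1$-consistent list $\Gamma$.
Take $f_0$ from Lemma~\ref{lem:mcshane}, and put $p(x):=(x,f_0(x))$.
Then
\[
|p(x)-p(x')|\le2a\nrm{x-x'},\qquad |p(x_i)-(x_i,y_i)|\le a\delta.
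\]
In particular, $p$ maps the $\delta$-neighborhood of the data into $\Omega$.
Apply Proposition~\ref{prop:scales} with $\theta:=\eps/(16a)$, and let $g:=G\circ p$.
This map is $(1+\eps)$-Lipschitz on that neighborhood, and
\[
\nrm{g(x_i)-y_i}\le CT^N+a\delta=(3aCT^N+a)\delta.
\]

Now let $E$ be an inner product space.
Construct a finite-dimensional subspace $E_0$ within $\delta$ of every $x_i$ as follows.
Start from $\{0\}$.
For each point in turn, find that its distance to the current subspace is less than $\delta$ or greater than $\delta/2$, and adjoin it in the second case.
Let $\Pi$ be the orthogonal projection onto $E_0$.
The list $(\Pi x_i,y_i)$ is $3\delta$-consistent.
In orthonormal coordinates, $E_0$ satisfies \eqref{eq:kappa} for every $\kappa\ge1$, and $(E_0,F)$ has the linear extension property.
Apply the first part to this list and compose the resulting map with $\Pi$.
This multiplies $R$ by three.
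\end{proof}

\begin{remark}
For fixed $m$ and $\kappa$, the net $\Xi$ can be taken of size polynomial in $1/\eps$.
Then $\log R$ is bounded by a polynomial in $1/\eps$.
No optimality of this dependence is claimed.
\end{remark}

\begin{proposition}[Correction of H\"older data]\label{prop:holder}
Let $(Z,\rho_0)$ be a metric space and let $0<\alpha<1$.
Equip $Z$ with the metric $\rho:=\rho_0^\alpha$.
Then $(Z,F)$ has the correction property for every finite-dimensional normed space $F$.
\end{proposition}

\begin{proof}
Put $\nu:=1/\alpha-1$ and $\rho_t:=\rho\min\{1,(\rho/t)^\nu\}$ for $t>0$.
This is an increasing concave function of $\rho_0$ vanishing at zero, hence a metric.
It satisfies $\rho_t\le\rho\le\rho_t+t$.
For $t\ge\delta$, a $\delta$-consistent list is thus $2t$-consistent for $\rho_t$.
Lemma~\ref{lem:mcshane} gives a map $g_t$ which is $a$-Lipschitz for $\rho_t$, with $\nrm{g_t(x_i)-y_i}\le2at$.

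Let $x,x'$ lie within $\delta$ of $x_i,x_j$, respectively, and put $r:=\rho(x,x')$.
Then $g_t(x)$ and $g_t(x')$ are within $3at$ of $y_i$ and $y_j$, and $\nrm{y_i-y_j}\le r+3\delta$.
Hence
\[
\nrm{g_t(x)-g_t(x')}\le\min\{r+9at,\ ar(r/t)^\nu\}.
\]
Let $g$ be the mean of the maps $g_t$ for $t=2\delta,4\delta,\ldots,2^k\delta$.
Split these scales into an initial segment with $t<2r$ and a remainder with $t>r$.
Use the first bound on the initial segment and the second on the remainder.
The two geometric series give
\[
\nrm{g(x)-g(x')}\le r+\frac ak\Bigl(36+\frac1{1-2^{-\nu}}\Bigr)r.
\]
Choose $k$ so large that the right side is at most $(1+\eps)r$, and take $R:=2^{k+1}a$.
\end{proof}

\section{Optimal Functions}\label{sec:optimal}

\begin{remark}
This section turns corrected tables of values into finite nets.
The last step, from nets to approximate minimizers, is the standard one, also used in \cite[Theorem~5.2]{Osi26}.
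\end{remark}

\subsection{Total Boundedness}

\begin{proposition}[Finite nets]\label{prop:nets}
Suppose that $(Z,F)$ has the correction property.
Let $X\subseteq Z$ be totally bounded, let $U\subset F$ be a convex body, and let $L>0$.
Then $\F(X,L,U)$ is totally bounded.
\end{proposition}

\begin{proof}
Translate and rescale the values so that $L=1$ and
\[
\{y:\nrm{y}\le b\}\subseteq U\subseteq\{y:\nrm{y}\le K\}
\]
with $0<b\le K$.
Fix a rational $\eps\in(0,1)$, take $R$ from the correction property, and choose $\delta>0$ with $(R+4)\delta\le\eps b$.
Let $(x_i)$ be a finite $\delta$-net of $X$, and let $U_0$ be a finite $\delta/4$-net of $U$.

For each of the finitely many tables $y=(y_i)$ with entries in $U_0$, put
\[
\Delta(y):=\max_{i,j}\bigl(\nrm{y_i-y_j}-\rho(x_i,x_j)\bigr).
\]
Obtain one of the inequalities $\Delta(y)<\delta$ and $\Delta(y)>\delta/2$.
Retain the table if the first is returned.
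For a retained table, let $g_y$ be its correction, and define $f_y:=g_y/(1+\eps)$ on $X$.

The map $f_y$ is $1$-Lipschitz.
Given $x\in X$, choose $i$ with $\rho(x,x_i)\le\delta$.
Then $\nrm{g_y(x)-y_i}\le(R+2)\delta\le\eps b$, so $g_y(x)=y_i+\eps z$ with $z\in U$.
By convexity,
\[
f_y(x)=\frac{y_i+\eps z}{1+\eps}\in U.
\]
Thus $f_y\in\F(X,1,U)$.

Let $f\in\F(X,1,U)$, and choose $y_i\in U_0$ within $\delta/4$ of $f(x_i)$.
Then $\Delta(y)\le\delta/2$, so this table was retained.
For $x$ and $i$ as above,
\[
\nrm{g_y(x)-f(x)}\le(R+2)\delta+\delta/4+\delta\le\eps K,
\qquad
\nrm{g_y(x)-f_y(x)}=\eps\nrm{f_y(x)}\le\eps K.
\]
The maps $f_y$ therefore form a $2\eps K$-net.
\end{proof}

\subsection{Functional Extremum Value Theorem}

\begin{theorem}[Functional extremum values on totally bounded domains]\label{thm:evt}
Let $F$ be a finite-dimensional normed space, let $U\subset F$ be a convex body, and let $L>0$ be real.
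Let $X$ be a totally bounded metric space of one of the following kinds:
\begin{enumerate}
\item[(a)] a subset of a real inner product space;
\item[(b)] a subset of a finite-dimensional normed space $E$ such that $(E,F)$ has the linear extension property;
\item[(c)] a space with metric $\rho_0^\alpha$, where $\rho_0$ is a metric and $0<\alpha<1$.
\end{enumerate}
Then $\F(X,L,U)$ is totally bounded.
Every uniformly continuous functional $J:\F(X,L,U)\to\R$ has an infimum, and it has an $\eps$-minimizer for every $\eps>0$.
\end{theorem}

\begin{proof}
Total boundedness follows from Proposition~\ref{prop:nets}, combined with Theorem~\ref{thm:correction} or Proposition~\ref{prop:holder}.
Take a net $f_1,\ldots,f_s$ so fine that, for each $f$, some $j$ satisfies $|J[f]-J[f_j]|\le\eps/2$.
Compute rational approximations of the numbers $J[f_j]$ within $\eps/4$, and let $f_\eps$ be a member with the least approximation.
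Then $J[f_\eps]\le J[f_j]+\eps/2\le J[f]+\eps$.
The numbers $J[f_\eps]$ are Cauchy as $\eps\to0$, and their limit is the infimum.
\end{proof}

\begin{remark}
Theorem~5.2 of \cite{Osi26} is case (a) with $X$ a full rational block and $U$ a ball in a Euclidean space $F$.
By Example~\ref{ex:lep}, case (b) covers every totally bounded planar domain with arbitrary norms on both sides.
The nets in \cite{Osi26} consist of piecewise affine maps; those constructed here need not.
\end{remark}

\section{Linear Obstructions}\label{sec:obstruction}

\begin{remark}
This section proves the converse of Theorem~\ref{thm:evt}(b).
A linear map which cannot be extended is admissible on a flat parallelepiped.
No map close to it is admissible once the parallelepiped has small positive thickness.
Throughout, $E$ is finite-dimensional and $U$ is the closed unit ball of $F$.
\end{remark}

\subsection{Thin Domains}

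\begin{definition}[Linear obstruction]
A \emph{linear obstruction} for $(E,F)$ consists of a rational basis $v_1,\ldots,v_n$ of $E$, an index $1\le k<n$, a contraction $S:\operatorname{span}(v_1,\ldots,v_k)\to F$ with rational values $Sv_i$, and a number $\gamma>1$ such that every linear extension of $S$ to $E$ has norm at least $\gamma$.
\end{definition}

\begin{example}[Maximum norm and Euclidean plane]\label{ex:obstruction}
Let $E=\R^3$ with the maximum norm, and let $V:=\{x:x_1+x_2+x_3=0\}$.
Let $F$ be $V$ with the norm $\bigl(\frac12\sum_ix_i^2\bigr)^{1/2}$.
The unit ball of $V\subset E$ has vertices $e_i-e_j$, $i\ne j$, so the identity $V\to F$ is a contraction.
The vectors $u_i:=\mathbf 1-2e_i$ have norm one in $E$.
The vectors $u_i-\mathbf 1/3$ lie in $V$, sum to zero, and have squared $F$-norm $4/3$.
Every linear extension $A$ of the identity therefore satisfies
\[
\frac13\sum_{i=1}^3\nrm{Au_i}^2=\frac43+\frac19\nrm{A\mathbf 1}^2\ge\frac43.
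\]
This is an obstruction with $\gamma=2/\sqrt3$.
\end{example}

\begin{notation}
Given an obstruction, rescale its basis so that $\sum_i\nrm{v_i}\le1$.
There is a rational $c\in(0,1]$ such that
\begin{equation}\label{eq:gap}
\max_{i\le k}\nrm{Av_i-Sv_i}\ge4c
\qquad\text{for every contraction }A:E\to F.
\end{equation}
Indeed, replacing $Av_i$ by $Sv_i$ for $i\le k$ gives an extension of $S$, and changes the norm by at most a fixed multiple of the left side.
For $0\le h\le c$, put
\[
Q_h:=\Bigl\{\sum_{i=1}^ns_iv_i:\ 0\le s_i\le1\ (i\le k),\quad 0\le s_i\le h\ (i>k)\Bigr\}.
\]
This is a compact convex subset of the unit ball of $E$.
For a Lipschitz map $f$ whose domain contains $Q_0$, put
\[
I[f]:=\sup_{x\in Q_0}\nrm{f(x)-f(0)-Sx},\qquad J_0[f]:=\min\{c,I[f]\}.
\]
The functional $J_0$ is $2$-Lipschitz in the supremum metric.
\end{notation}

\begin{lemma}[Positive thickness]\label{lem:thin}
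If $0<h\le c$ and $f:Q_h\to F$ is $1$-Lipschitz, then $J_0[f]=c$.
\end{lemma}

\begin{proof}
Put $\ell_i:=1$ for $i\le k$ and $\ell_i:=h$ for $i>k$.
Define a linear map $A$ by letting $Av_i$ be the mean of $(f(x+\ell_iv_i)-f(x))/\ell_i$ over the face $s_i=0$ of $Q_h$.
If $f$ is continuously differentiable, then $A$ is the mean of its derivative over $Q_h$, and hence a contraction.
In general, precompose $f$ with a slight shrinking toward the center of $Q_h$ and mollify.
This approximates $f$ uniformly by continuously differentiable $1$-Lipschitz maps.
Since $A$ depends continuously on $f$, it is again a contraction.

Setting the last $n-k$ coordinates to zero moves a point of $Q_h$ into $Q_0$ by a distance at most $h$.
Hence $\nrm{Av_i-Sv_i}\le2h+2I[f]$ for $i\le k$.
By \eqref{eq:gap}, $I[f]\ge2c-h\ge c$.
\end{proof}

\subsection{Necessity of Linear Extension}

\begin{definition}[Omniscience principle]
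The \emph{weak limited principle of omniscience} (WLPO) asserts that, for every binary sequence, either all its terms are zero or it is false that all its terms are zero.
It is not provable in Bishop-style mathematics \cite{BR}.
\end{definition}

\begin{theorem}[Failure in the presence of an obstruction]\label{thm:negative}
Suppose that $(E,F)$ has a linear obstruction.
\begin{enumerate}
\item[(a)] If, for every compact convex $X\subset E$, every Lipschitz functional on $\F(X,1,U)$ has $\eps$-minimizers for all $\eps>0$, then WLPO holds.
\item[(b)] (Classical.) If the norms are computable, there are a compact $X\subset E$ with computable finite nets and a computable $2$-Lipschitz functional on $\F(X,1,U)$ whose minimum is not a computable real number.
No algorithm produces an $\eps$-minimizer of this functional from each rational $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given a binary sequence $(b_i)_{i\ge1}$, put $h:=c\sum_i2^{-i}b_i$.
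Let $f$ be a $c/2$-minimizer of $J_0$ on $\F(Q_h,1,U)$.
Either $J_0[f]<c$ or $J_0[f]>c/2$.
In the first case, Lemma~\ref{lem:thin} shows that every $b_i$ is zero.
In the second case the $b_i$ cannot all vanish, since otherwise $S|_{Q_0}$ would be admissible with $J_0[S]=0$.

(b) Enumerate the Turing machines by $i\ge1$.
Let $h_i:=c2^{-s}$ if the $i$th machine halts on empty input at step $s\ge1$, and let $h_i:=0$ if it never halts.
This is a computable sequence of real numbers.
Choose a rational $z\in E$ with $\nrm{z}\ge6$, and put
\[
X_i:=2^{-i}(z+Q_{h_i}),\qquad X:=\{0\}\cup\bigcup_{i\ge1}X_i.
\]
The set $X$ is compact and has computable finite nets.
Define
\[
J[f]:=\sum_{i\ge1}4^{-i}J_0\bigl[x\mapsto2^if(2^{-i}(z+x))\bigr].
\]
This functional is computable, with Lipschitz constant at most $\sum_i4^{-i}2^{i+1}=2$.
Let $\mathcal H$ be the set of halting indices.
By Lemma~\ref{lem:thin}, every admissible $f$ satisfies
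\[
J[f]\ge c\sum_{i\in\mathcal H}4^{-i}.
\]

Define $f_*(2^{-i}(z+x)):=2^{-i}Sx$ for $i\notin\mathcal H$ and $x\in Q_0$, and let $f_*$ vanish on the rest of $X$.
On $X_i$ this map is $1$-Lipschitz and bounded by $2^{-i}$.
For $i<j$, the distance between $X_i$ and $X_j$ is at least
\[
6(2^{-i}-2^{-j})-2^{-i}-2^{-j}\ge2^{-i}+2^{-j}.
\]
The distance from $X_i$ to $0$ is at least $5\cdot2^{-i}$.
Thus $f_*$ is admissible, and it attains the lower bound.
The number $\sum_{i\in\mathcal H}4^{-i}$ is not computable, since sufficiently accurate approximations would successively decide membership in $\mathcal H$.
Evaluating $J$ at $\eps$-minimizers would give such approximations.
\end{proof}

\begin{corollary}[Exact criterion, classical]\label{cor:criterion}
Every pair $(E,F)$ of finite-dimensional normed spaces has exactly one of the following:
\begin{enumerate}
\item the linear extension property, in which case Theorem~\ref{thm:evt} applies to all totally bounded subsets of $E$;
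\item a linear obstruction, in which case Theorem~\ref{thm:negative} applies.
\end{enumerate}
If $\dim E\ge3$, the first alternative holds for every $F$ if and only if the norm of $E$ comes from an inner product.
\end{corollary}

\begin{proof}
The alternatives exclude each other: multiply the map in an obstruction by a number in $(1/\gamma,1)$.
Suppose that the linear extension property fails for a map $S$ of norm less than one.
The least norm of a linear extension is attained by compactness, so it exceeds one.
Both strict inequalities persist under small perturbations of a basis of the subspace and of the values of $S$.
These can therefore be made rational, which gives an obstruction.

Kakutani's theorem \cite{Kak} states that a real normed space of dimension at least three is an inner product space if each of its two-dimensional subspaces is the range of a projection of norm one.
Suppose that the first alternative holds for every $F$, and take $F$ to be such a subspace.
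Extend $s$ times its identity map for $0<s<1$, and pass to a convergent subsequence as $s\to1$.
The limit is a projection of norm one, so Kakutani's theorem applies.
The converse is Example~\ref{ex:lep}.
\end{proof}

\end{document}
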